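# How smooth must the main effect be? A single-index model with multiple-links for binary outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the mean-difference scale, a randomized trial can estimate a composite treatment effect modifier without a model for the main effect of the covariates. We determine what must be assumed about the main effect when the outcome is binary and the modifier acts on another scale. The trial has $K$ arms and $p$ covariates, both fixed, with a covariate density bounded above and below. The main effect has Hölder smoothness $\beta$. Our results are uniform over a small fixed neighborhood of a smooth reference model satisfying a rank condition. On the logit scale, if the treatment-specific links are distinct almost everywhere, the index is root-$n$ estimable if and only if $\beta\ge p/(2K)$. Each added arm therefore lowers the smoothness required. Below this threshold, for even $K$, $0<\beta\le1$ and non-crossing links, the minimax rate is $n^{-2K\beta/(2K\beta+p)}$. Under corresponding nondegeneracy conditions, the same threshold holds for any analytic response function, unless its derivative solves a constant-coefficient linear differential equation of order less than $K$. In that case no smoothness is needed. The arcsine scale with three arms is an example.

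*Keywords:* Single-index models; Treatment effect modifier; Minimax rate; Non-collapsibility

## 1. Introduction

A composite treatment effect modifier, or biosignature, combines baseline covariates into one variable that describes how the effect of treatment varies between patients. Park et al. (2020) proposed the *single-index model with multiple-links* (SIMML) for this purpose. All arms share one index, and each arm has its own nonparametric link. Their discussion suggests two extensions: generalized linear outcomes, and an unspecified main effect that is removed by orthogonalization. The second is well understood on the mean-difference scale (Tian et al., 2014; Park et al., 2021; Liang and Yu, 2022). Trials with a binary endpoint, such as remission, call for both at once. We ask whether the two can be combined, and at what price.

The obstacle is non-collapsibility. Randomization protects a treatment coefficient against omitted covariates essentially only on the identity and log scales (Gail et al., 1984), and a known randomization probability does not remove the curse of dimensionality from a conditional odds ratio (Robins and Ritov, 1997). One response is to change the target (Liang and Yu, 2020; Vansteelandt and Dukes, 2022). Another is doubly robust estimation (Tchetgen Tchetgen et al., 2010; Liu et al., 2021). Both of its nuisance functions involve the main effect, so the usual product-rate condition asks for Hölder smoothness $\beta>p/2$. Higher-order influence functions reduce such requirements to $\beta\ge p/4$, which is sharp for a well-known class of functionals (Robins et al., 2008, 2009).

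Here we show that for the logistic SIMML the threshold is $p/(2K)$, where $K$ is the number of arms. The statement is local. It assumes a rank condition and links that are distinct almost everywhere. We also identify the response functions for which the threshold is zero, and obtain the logistic minimax rate below the threshold when $K$ is even, $0<\beta\le1$ and the links do not cross. With $K\ge3$, the rank condition can hold for the logit but not for the probit or complementary log-log, for which we prove only the lower bound. To our knowledge, the dependence of the threshold on the number of arms is new.

The reason for the threshold is that $K$ arm means reveal the first $K$ powers of an error in the main effect. A few patients with nearby covariates then give an estimating function whose bias is the $K$th power of a finite difference of the main effect. Conversely, random main effects that agree in their moments below order $K$ can conceal a rotation of the index.

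The construction draws on several earlier ideas: difference-based variance estimation (Wang et al., 2008; Shen et al., 2020), higher-order orthogonality (Waterman and Lindsay, 1996; Mackey et al., 2018; Bonhomme et al., 2024), and functional differencing (Bonhomme, 2012). Davezies et al. (2023) found that additional periods enlarge the class of tractable response functions in panel data, where each unit is observed repeatedly. Our lower bound combines moment matching (Lepski et al., 1999) with the mixture method of Robins et al. (2009).

## 2. A binary-outcome SIMML with an unspecified main effect

Let $X$ take values in the closed unit ball $\mathcal X\subset\mathbb R^p$, let $T\in\{1,\dots,K\}$ and $Y\in\{0,1\}$, with $p,K\ge2$. We observe $n$ independent copies from the model

$$
P(Y=1\mid T=t,X=x)=F\{\mu(x)+g_t(\alpha^\top x)\}\qquad(t=1,\dots,K). \tag{1}
$$

The *response function* $F$ is known. It is real analytic on an open interval, takes values in $(0,1)$, and has $F'>0$. The unit vector $\alpha$, the links $g=(g_1,\dots,g_K)$ and the main effect $\mu$ are unknown. We set $g_1=0$ and write $\gamma(x)=g(\alpha^\top x)$. Functions act on vectors coordinatewise, and $\mathbf 1$ is the vector of ones.

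Define the *order* of $F$ by

$$
\nu=\dim\operatorname{span}\{F',F'',F''',\dots\}.
$$

It is the least order of a constant-coefficient linear differential equation solved by $F'$. The identity and log scales have $\nu=1$, and the arcsine scale $F(w)=\sin^2w$ has $\nu=2$. Any $F$ defined on all of $\mathbb R$ has $\nu=\infty$, because a nonzero exponential polynomial is not integrable on $\mathbb R$.

If $\nu\ge K$, put $k=K$. For $w\in\mathbb R^K$, let $V(w)$ be the $K\times K$ matrix with $(t,j)$ entry $F^{(j)}(w_t)/j!$. Its determinant is analytic and not identically zero, and

$$
F(w+\delta\mathbf 1)-F(w)=V(w)(\delta,\dots,\delta^K)^\top+O(|\delta|^{K+1}). \tag{2}
$$

Let $\kappa(w)^\top$ be the last row of $V(w)^{-1}$, where the inverse exists.

If $\nu<K$, put $k=\nu+1$. Only the first $k$ arms will be used, and vectors are truncated accordingly. Define $\kappa(w)$ by $\kappa(w)^\top v=\det[F'(w),\dots,F^{(\nu)}(w),v]$. This vector annihilates $F^{(j)}(w)$ for every $j\ge1$. By analyticity,

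$$
\kappa(w)^\top\{F(w+\delta\mathbf 1)-F(w)\}=0\quad\text{for all admissible }\delta. \tag{3}
$$

Fix a *reference model* $(\alpha^0,g^0,\mu^0)$ with $g^0$ and $\mu^0$ infinitely differentiable. Put

$$
w^0(x)=\mu^0(x)\mathbf 1+g^0(\alpha^{0\top}x),\qquad 
\ell_t(x)=\kappa_t\{w^0(x)\}F'\{w_t^0(x)\},
$$

and, when $\nu\ge K$, put $W(x)=\det V\{w^0(x)\}$. A parameter is called *admissible* if

$$
\|\alpha-\alpha^0\|,\ \|g-g^0\|_\infty,\ \|\mu-\mu^0\|_\infty\le r,
\qquad
\|g-g^0\|_{C^2},\ \|\mu-\mu^0\|_{C^\beta}\le L. \tag{4}
$$

Here $C^\beta$ is the Hölder norm based on derivatives of order less than $\beta$. For $\beta=0$ it is the supremum norm, and $\mu$ is merely measurable. The constants $r,L>0$ do not depend on $n$. We always take $r$ small enough that the linear predictors stay in a compact part of the domain of $F$.

## 3. Estimation

Write $x=(y,u)$ in an orthonormal frame whose last axis is $\alpha^0$. The estimator uses a box $\mathcal C=D\times I$ in the interior of $\mathcal X$. The cube $D$ is given by Assumption 2 below, and $I$ is a short interval around the point $u^0$ of that assumption.

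**Blocks.** Given a current admissible value $(\tilde\alpha,\tilde g)$, apply to the frame and the box the smallest rotation taking $\alpha^0$ to $\tilde\alpha$. Cut each edge of the box into $1/h$ equal parts. In each resulting cell that contains at least $N+1$ patients, the first $N+1$ form a *block*, labeled $0,\dots,N$.

If $\nu<K$, take $N=0$ and $a_0=1$. Otherwise $N$ is a large constant. Let $\Phi(x)$ be the vector of monomials of degree less than $\beta$, in coordinates that map the cell onto $[0,1]^p$, and let $G=N^{-1}\sum_{i=1}^N\Phi(X_i)\Phi(X_i)^\top$. Retain the block if $G\succeq c_0 I$, for a small constant $c_0$, and set

$$
a_0=1,\qquad a_i=-N^{-1}\Phi(X_0)^\top G^{-1}\Phi(X_i)\quad(i\ge1).
$$

Then $\sum_i a_i\Phi(X_i)=0$, so $\sum_i a_if(X_i)=O(h^\beta)$ uniformly over $f$ in a $C^\beta$ ball.

**Block statistics.** For a candidate value of $\gamma$, define $R(\gamma)$ as follows. If $\nu<K$, put $w=\mu^0(X)\mathbf 1+\gamma(X)$ and

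$$
R(\gamma)=1\{T\le k\}\,\kappa_T(w)\{Y-F(w_T)\}/\pi_T, \tag{5}
$$

where $\pi_t=P(T=t)$. If $\nu\ge K$, form statistics $\Xi_{i0},\dots,\Xi_{iK}$ from patient $i$ alone, and put

$$
R(\gamma)=\sum_{j_0+\dots+j_N=K}\binom{K}{j_0,\dots,j_N}\prod_{i=0}^N a_i^{j_i}\,\Xi_{ij_i}. \tag{6}
$$

For general $F$, use an admissible pilot $\hat\mu$ from separate data, described in Appendix A.3. With $w=\hat\mu(X_i)\mathbf 1+\gamma(X_i)$ and $\mathbf e_t$ the $t$th unit vector, set

$$
\Xi_{i0}=1,\qquad(\Xi_{i1},\dots,\Xi_{iK})^\top=V(w)^{-1}\mathbf e_{T_i}\{Y_i-F(w_{T_i})\}/\pi_{T_i}. \tag{7}
$$

For the logit no pilot is needed. Let $\bar z$ be the value of $e^{\mu^0}$ at the center of the cell, and put $q_t=e^{\gamma_t(X_i)}$ and $\Pi_i(z)=\prod_t(1+zq_t)$. When the $q_t$ are distinct, partial fractions give unique coefficients such that

$$
\frac{\Pi_i(\bar z)}{\Pi_i(z)}\Big(\frac z{\bar z}-1\Big)^j=d_{j0}+\sum_{t=1}^K d_{jt}\frac{zq_t}{1+zq_t}\qquad(j=0,\dots,K). \tag{8}
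$$

Set $\Xi_{ij}=d_{j0}+d_{jT_i}Y_i/\pi_{T_i}$.

**Update.** Put $m=h^{-p}(nh^p)^{N+1}$ and $J=\lceil m^{1/4}\rceil$. Let $\vartheta=(b,\phi)$, where $b\in\mathbb R^{p-1}$ and $\phi=(0,\phi_2,\dots,\phi_k)$ is piecewise linear on $J$ equal subintervals of $I$. We identify $\vartheta$ with its coordinates in a basis orthonormal for the norm $(\|b\|^2+\|\phi\|_{L^2(I)}^2)^{1/2}$. In the rotated frame, define

$$
\Delta_\vartheta(x)=\phi(u)+\tilde g'(u)\,b^\top y,\qquad
\vartheta^\top Z=\sum_{i=0}^N a_i^K\,\ell(X_i)^\top\Delta_\vartheta(X_i).
$$

The second equation defines an instrument $Z$ for each block. Let $\dot R[\Delta]$ be the derivative of $R$ at $\tilde\gamma(x)=\tilde g(\tilde\alpha^\top x)$ in the direction $\Delta$. Solve the linear system

$$
\sum_{\text{blocks}}Z\{R(\tilde\gamma)+\dot R[\Delta_{\hat\vartheta}]\}=0, \tag{9}
$$

taking $\hat\vartheta=0$ if it is singular. Replace $\tilde\alpha$ by the admissible unit vector nearest to $\tilde\alpha+(\hat b,0)$. Replace $\tilde g$ by an admissible link vector nearest to $\tilde g+\hat\phi$ in $L^2(I)$.

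Start at $(\alpha^0,g^0)$ and use a fresh batch of patients for every update. The batch sizes are independent Poisson variables. Make $\lceil\log_2n\rceil$ updates with mean batch size $n/(4\lceil\log_2n\rceil)$, then a final update with mean batch size $n/4$. Its result is $\hat\alpha$. A quarter of the sample is reserved for the pilot. The data run out with probability tending to zero, and in that case we return $\alpha^0$.

## 4. Asymptotic theory

**Assumption 1.** Model (1) holds with an admissible parameter. The treatment is independent of $X$, with known probabilities $\pi_t>0$. The density of $X$ on $\mathcal X$ lies between fixed constants $0<c_f<C_f$.

**Assumption 2.** There are a number $u^0$ and a closed cube $D\subset\mathbb R^{p-1}$, with $D\times\{u^0\}$ in the interior of $\mathcal X$, on which the $k+p-2$ functions

$$
\ell_t(x)\quad(2\le t\le k),\qquad y_j\,\ell(x)^\top (g^{0})'(u^0)\quad(1\le j\le p-1)
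$$

are linearly independent. If $\nu\ge K$, then $W$ has no zero on $D\times\{u^0\}$.

**Assumption 3.** We have $\nu\ge K$, and $W\ne0$ almost everywhere on $\mathcal X$.

Assumptions 2 and 3 concern only the reference model, and both allow the links to cross. The covariate density is unknown and need not be continuous. Let $\mathcal P$ be the set of laws satisfying Assumption 1. Statements of the form $O_P(\cdot)$ are uniform over $\mathcal P$.

**Theorem 1** (*Root-$n$ estimation*). *Let Assumptions 1 and 2 hold, with $r$ sufficiently small. Suppose that either*

*(a) $\nu\ge K$ and $\beta\ge p/(2K)$, or*

*(b) $\nu<K$ and $\beta\ge0$.*

*Then the estimator with $1/h=\lceil n^{1/p}\rceil$ satisfies $\|\hat\alpha-\alpha\|=O_P(n^{-1/2})$.*

**Theorem 2** (*Lower bounds*). *Let Assumptions 1 and 3 hold, with $0\le\beta<p/(2K)$. Then*

$$
\liminf_{n\to\infty}\ \inf_{\hat\alpha}\ \sup_{P\in\mathcal P}P(\|\hat\alpha-\alpha\|\ge\epsilon_n)\ge\tfrac14
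$$

*in each of the following cases:*

*(a) $\epsilon_n=Mn^{-1/2}$, for any constant $M$;*

*(b) $W$ has no zero on $\mathcal X$, and $\epsilon_n=c\,n^{-2K\beta/(2K\beta+p)}$ for a sufficiently small $c>0$.*

*Both bounds hold even when the links and the covariate density are known.*

Thus, under Assumptions 1 to 3 and for small $r$, **the index is root-$n$ estimable if and only if $\beta\ge p/(2K)$.** For $\beta=0$, part (b) rules out uniform consistency.

**Theorem 3** (*Logistic minimax rate*). *Let $F$ be logistic and $K$ even, with $0<\beta\le1$ and $\beta<p/(2K)$. Let Assumptions 1 and 2 hold with $r$ sufficiently small, and suppose $g^0_1(u),\dots,g^0_K(u)$ are distinct for every $u\in[-1,1]$. Then the minimax rate in probability for $\alpha$ is $n^{-2K\beta/(2K\beta+p)}$.*

The proofs are in Appendices A and B.

## 5. Illustrations

### 5.1. The logit scale

For logistic $F$, the ratio $F^{(j)}/F'$ is a polynomial in $F$ of degree exactly $j-1$. So $W$ is a nonzero multiple of a Vandermonde determinant, and it vanishes exactly where two links coincide. Assumption 3 says that the links are distinct almost everywhere.

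The vector $\ell$ annihilates polynomials of degree at most $K-2$ evaluated at the points $F(w_t^0)$, so it is a multiple of a divided difference. With $z=e^{\mu^0(x)}$ and $q_t=e^{g_t^0(u^0)}$, this gives

$$
\ell_t(x)\ \propto\ \frac{(1+zq_t)^{K-2}}{\prod_{s\ne t}(q_t-q_s)},
$$

where the omitted factor is nonzero and common to all $t$. For $t=2,\dots,K$ these polynomials in $z$ are linearly independent.

Suppose the links are distinct at $u^0$ and $(g^0)'(u^0)\ne0$. A linear relation among the functions in Assumption 2 then has the form

$$
P(z)+Q(z)\,b^\top y=0, \tag{10}
$$

with polynomials $P$ and $Q\not\equiv0$. If $\mu^0$ is linear and nonconstant on $D\times\{u^0\}$, then $b=0$, since $\log z$ is not a rational function of $z$. Hence $P=0$ too, and Assumption 2 holds. It fails for $K\ge3$ when $\mu^0$ depends on $x$ only through the index.

For nine covariates, as in the depression trial of Park et al. (2020), the thresholds for two, three, four and five arms are $9/4$, $3/2$, $9/8$ and $9/10$.

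### 5.2. Scales that need no smoothness

On the arcsine scale with three arms, (3) becomes

$$
\sin\{2(g_2-g_3)\}(1-2p_1)+\sin\{2(g_3-g_1)\}(1-2p_2)+\sin\{2(g_1-g_2)\}(1-2p_3)=0,
$$

where $p_t=P(Y=1\mid T=t,X=x)$ and the links are evaluated at $\alpha^\top x$. The main effect has disappeared. With two arms, Theorem 2 applies instead.

Assumption 2 can be met for every $F$ with $\nu<K$. For almost every $w$, all entries of $\kappa(w)$ are nonzero. Let $w^0$ take such a value $w$ at the center of $D\times\{u^0\}$, and write $w^0=w+\delta\mathbf 1$ on that cube, with $\delta$ small. By (3), $\ell_t$ equals $\kappa_t(w)F'(w_t+\delta)$ up to a common nonzero factor. For $t=2,\dots,k$ these functions of $\delta$ are linearly independent, because their Wronskian at zero is a nonzero multiple of $\kappa_1(w)$.

If the first $k$ links do not all have zero derivative at $u^0$, a linear relation again has the form (10), now with $P$ and $Q\not\equiv0$ analytic in $\delta$. Let $\delta$ be the squared distance to the center of $D$. Comparing each point with its reflection through the center gives $b=0$, and then $P=0$.

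### 5.3. The probit and complementary log-log scales

Here $F^{(j)}/F'$ is a polynomial of degree $j-1$ in $w$ or in $e^w$. Assumption 3 again means that the links are distinct almost everywhere, so Theorem 2 applies for every $K$. With two arms, Assumption 2 holds whenever $g_2^0$ is nonconstant, and the threshold is $p/4$. With more arms, the direction of $\ell$ does not vary with $\mu^0$, and Assumption 2 fails.

## 6. Discussion

Under the assumptions above, the main effect can be left entirely unspecified when the order of the response function is less than the number of arms. Otherwise it needs $p/(2K)$ derivatives. On the logit scale, a further arm therefore changes which main effects permit root-$n$ estimation.

The results are local and asymptotic. The estimator uses the reference model for its starting value and instruments, and we have not tracked how the constants grow with $K$ or studied finite-sample performance. We have not determined the exact rate below the threshold for odd $K$, for $\beta>1$, or for crossing links. The threshold at reference models that violate Assumption 2 also remains open.

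## Appendix A. Proofs of Theorems 1 and 3

Constants $c,C>0$ do not depend on $n$, on the law in $\mathcal P$, or on sufficiently small $r$. We condition on the pilot and on earlier batches, and $\mathcal C$ denotes the current rotated box. From now on $\gamma$ is the true value, and $\mathbf X=(X_0,\dots,X_N)$.

For Theorem 3 we use (8), with $N=1$ and $(a_0,a_1)=(1,-1)$, and retain every block. In all cases $nh^p\le1$.

### A.1. The block statistics

For a batch of mean size $n'\le n$, put $m'=h^{-p}(n'h^p)^{N+1}$. Let $\mathbb S$ denote summation over retained blocks, divided by $m'$. Poisson sampling makes the cells independent, so

$$
\operatorname{Var}(\mathbb Sf)\le \mathbb E\,\mathbb Sf^2/m' \tag{A.1}
$$

for every block statistic $f$.

**Lemma 1.** *For suitable $c_0$ and $N$, the following hold.*

*(i) For $f\in L^2(\mathcal C)$ and every $i$,*

$$
\mathbb E\,\mathbb Sf(X_i)^2\le C\int_{\mathcal C}f^2,\qquad
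\mathbb E\,\mathbb S\Big\{\sum_ia_i^Kf(X_i)\Big\}^2\ge c\int_{\mathcal C}f^2.
$$

*(ii) The statistic $R$ and its first two derivatives in the candidate values are bounded, and*

$$
\mathbb E(\dot R[\Delta]\mid\mathbf X)=-\sum_ia_i^K\ell(X_i)^\top\Delta(X_i)+O\Big\{(r+h)\sum_i\|\Delta(X_i)\|\Big\}.
$$

*(iii) We have $\mathbb E\,\mathbb S[\mathbb E\{R(\gamma)\mid\mathbf X\}]^2\le CB^2$. Here $B=0$ for (5), $B=h^{K\beta}$ for (8), and $B=h^{K\beta}+\|\hat\mu-\mu\|_{L^{2K+2}(\mathcal C)}^{K+1}$ for (7).*

**Proof.** (i) A cell contains a block with probability of exact order $(n'h^p)^{N+1}$. Given this event, its points are independent with a common density of exact order $h^{-p}$. This gives the first inequality, and the second when $N=0$. For the pairs of Theorem 3, $K$ is even, and $\mathbb E\{f(X_0)+f(X_1)\}^2\ge2\mathbb Ef(X_0)^2$.

For the remaining case, the density bounds give $\mathbb EG\succeq2c_0I$ for some $c_0>0$ independent of $N$. By Chebyshev's inequality, a block is retained with probability at least $1/2$ when $N$ is large. Retention is independent of $X_0$, and on that event $|a_i|\le C_0/N$ for $i\ge1$, with $C_0$ independent of $N$. Choose $N$ so that also $N(C_0/N)^K\le1/4$. Within each cell, Minkowski's inequality gives

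$$
\Big\|1_{\rm retained}\sum_ia_i^Kf(X_i)\Big\|_{L^2}\ge(2^{-1/2}-1/4)\,\|f(X_0)\|_{L^2}.
$$

Square and sum over cells.

(ii) If $\nu\ge K$, then $W$ stays away from zero on $\mathcal C$ for short $I$ and small $r$. All coefficients in (5) to (8) are therefore smooth functions on a fixed compact set, which gives the bounds.

The conditional mean of $\dot R$ is a smooth function of the true parameters, the candidate values, and the centering values $\hat\mu(X_i)$ or $\log\bar z$. All of these are within $O(r+h)$ of the reference values at $X_i$, so it suffices to evaluate the mean at those values.

For (5) the result is immediate. For (7) and (8), at the reference values,

$$
\mathbb E\,\Xi_{ij}=1\{j=0\},\qquad \mathbb E\,\dot\Xi_{iK}[\Delta]=-\ell(X_i)^\top\Delta(X_i).
$$

To check the second identity for (8), put $z=\bar ze^\delta$. For $j=K$ the left side of (8) is $\delta^K+O(\delta^{K+1})$. Thus $(d_{Kt})_{t\ge1}=\kappa(w)$ and $d_{K0}=-\kappa(w)^\top F(w)$, where $w_t=\log(\bar zq_t)$. So $\Xi_{iK}$ has the same form of conditional mean as in (7).

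Apply the product rule to (6). A term with factor $i$ differentiated has nonzero mean only if every other exponent is zero, which forces $j_i=K$.

(iii) For (5), use (3). For (8), put $z_i=e^{\mu(X_i)}$. Conditional independence and the multinomial theorem give

$$
\mathbb E\{R(\gamma)\mid\mathbf X\}=\prod_i\frac{\Pi_i(\bar z)}{\Pi_i(z_i)}\cdot\Big(\sum_ia_i\frac{z_i}{\bar z}\Big)^K=O(h^{K\beta}),
$$

because $\sum_ia_i=0$ and $e^\mu$ lies in a $C^\beta$ ball.

For (7), put $\delta_i=(\mu-\hat\mu)(X_i)$. By (2), $\mathbb E(\Xi_{ij}\mid\mathbf X)=\delta_i^j+O(|\delta_i|^{K+1})$. Hence

$$
\mathbb E\{R(\gamma)\mid\mathbf X\}=\Big(\sum_ia_i\delta_i\Big)^K+O\Big(\sum_i|\delta_i|^{K+1}\Big).
$$

The first term is $O(h^{K\beta})$, since $\|\mu-\hat\mu\|_{C^\beta}\le2L$. Part (i) bounds the second. □

### A.2. The iteration

**Lemma 2.** *Suppose $h\to0$ and $m\ge n^{c}$. Suppose Lemma 1(iii) holds at every update with the same $B\to0$. Then $\|\hat\alpha-\alpha\|=O_P(m^{-1/2}+B)$.*

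**Proof.** Define matrices by $\hat H\vartheta=\mathbb S(Z\dot R[\Delta_\vartheta])$ and $H=\mathbb E\hat H$.

*Invertibility.* The Gram matrix over $D$ of the functions in Assumption 2 is continuous in $u^0$. It is therefore uniformly positive definite over a short interval $I$. Rotating the frame changes $\ell$ by $O(r)$, and interpolation in (4) gives $\|\tilde g'-(g^0)'\|_\infty=O(\sqrt r)$. Thus, for small $r$,

$$
\int_{\mathcal C}(\ell^\top\Delta_\vartheta)^2\ge c\|\vartheta\|^2,\qquad\int_{\mathcal C}\|\Delta_\vartheta\|^2\le C\|\vartheta\|^2.
$$

Lemma 1(i) and (ii) give

$$
-\vartheta^\top H\vartheta\ge\{c-C(r+h)\}\|\vartheta\|^2,\qquad \mathbb E\,\mathbb S(\vartheta^\top Z)^2\le C\|\vartheta\|^2.
$$

So $\|H^{-1}\|\le C$. Also $\|\Delta_\vartheta\|_\infty\le C\sqrt J\|\vartheta\|$, and (A.1) yields

$$
\mathbb E\|\hat H-H\|_F^2\le CJ^2/m'. \tag{A.2}
$$

*One update.* Let $e=\|\tilde\alpha-\alpha\|+\|\tilde g-g\|_{L^2(I)}$. Admissibility gives $e\le Cr$. Since $g-\tilde g$ lies in a $C^2$ ball, the usual interpolation inequalities give

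$$
\|g'-\tilde g'\|_{L^2(I)}+\|g-\tilde g\|_{L^\infty(I)}\le Ce^{1/2}.
$$

Let $b^*$ be the first $p-1$ coordinates of $\alpha$ in the rotated frame, so that $\alpha=\tilde\alpha+(b^*,0)+O(e^2)$. Let $\phi^*$ be the piecewise linear interpolant of $g-\tilde g$, and put $\vartheta^*=(b^*,\phi^*)$. On $\mathcal C$, the difference $\Delta=\gamma-\tilde\gamma$ satisfies

$$
\Delta-\Delta_{\vartheta^*}=(g'-\tilde g')(u)\,b^{*\top}y+O(e^2+J^{-2}).
$$

Both $\|\Delta-\Delta_{\vartheta^*}\|$ and $\|\Delta\|^2$ therefore have $L^2(\mathcal C)$ norm at most $C(e^{3/2}+J^{-2})$.

The statistic $R^*=R(\tilde\gamma)+\dot R[\Delta_{\vartheta^*}]$ is bounded. By Taylor's theorem,

$$
|R^*-R(\gamma)|\le C\sum_i\big(\|\Delta\|^2+\|\Delta-\Delta_{\vartheta^*}\|\big)(X_i).
$$

Put $U=\mathbb S(ZR^*)$. Lemma 1, the Cauchy–Schwarz inequality and (A.1) give

$$
\|\mathbb EU\|\le C(B+e^{3/2}+J^{-2}),\qquad\operatorname{Var}(v^\top U)\le C\|v\|^2/m' \tag{A.3}
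$$

for every vector $v$. In particular, $\mathbb E\|U-\mathbb EU\|^2\le CJ/m'$. By (9),

$$
\hat\vartheta-\vartheta^*=-\hat H^{-1}U. \tag{A.4}
$$

*The preliminary updates.* Here $m'\ge m/(C\log n)^{N+1}$. By (A.2), (A.3) and Markov's inequality, the bounds

$$
\|\hat H-H\|\le m^{-1/8},\qquad\|U-\mathbb EU\|\le m^{-1/3}
$$

hold at all preliminary updates, except with probability $O\{m^{-1/12}(\log n)^{N+2}\}=o(1)$. Projection onto the admissible set at most doubles an error. On this event, (A.4) gives

$$
e_{\rm new}\le C(e^{3/2}+B+m^{-1/3})\le e/2+C(B+m^{-1/3}),
$$

provided $r$ is small. After $\lceil\log_2n\rceil$ updates, $e\le C(B+m^{-1/3})$. Hence $e^{3/2}\le C(B+m^{-1/2})$.

*The final update.* Now $m'\asymp m$. Equations (A.2) and (A.3) give

$$
\|\hat H^{-1}-H^{-1}\|=O_P(m^{-1/4}),\qquad \|U\|=O_P(B+m^{-3/8}).
$$

Replacing $\hat H$ by $H$ in (A.4) thus costs $o_P(B+m^{-1/2})$. By (A.3), each of the first $p-1$ coordinates of $H^{-1}U$ has mean $O(B+m^{-1/2})$ and variance $O(1/m)$. Therefore $\hat b-b^*=O_P(B+m^{-1/2})$, which proves the lemma. □

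### A.3. Completion of the proofs

For Theorem 1, $m\asymp n$. In case (b), $B=0$, and Lemma 2 applies directly.

In case (a), use the reserved patients in arm 1 to estimate $F(\mu)$ on a fixed box $\mathcal C^+\subset\mathcal X$ containing all the rotated boxes. Fit polynomials of degree less than $\beta$ by least squares on cells of side of order $n^{-1/(2\beta+p)}$, as in Stone (1982).

With probability tending to one, every cell has a well-conditioned design and a sample size of the expected order. Given such a design, the error at each point has a bias and a sub-Gaussian scale that are both $O(n^{-\beta/(2\beta+p)})$. The $L^{2K+2}(\mathcal C^+)$ error has the same order in probability.

Choose an admissible $\hat\mu$ for which $F(\hat\mu)$ is nearest to this fit in that norm. Since $F'$ is bounded below, we can take

$$
B=O(n^{-K\beta/p})+O_P(n^{-(K+1)\beta/(2\beta+p)}).
$$

Both exponents are at least $1/2$ when $\beta\ge p/(2K)$. Lemma 2, applied conditionally on the pilot, proves Theorem 1.

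For Theorem 3, take $1/h=\lceil n^{2/(2K\beta+p)}\rceil$. Then $nh^p\le1$, $m=n^2h^p$, and

$$
m^{-1/2}\asymp B=h^{K\beta}\asymp n^{-2K\beta/(2K\beta+p)}.
$$

Lemma 2 gives the upper bound. By Section 5.1, $W$ has no zero, so Theorem 2(b) gives the matching lower bound. □

## Appendix B. Proof of Theorem 2

Fix the links at $g^0$ and fix any permitted covariate density. Put

$$
h=n^{-2/(2K\beta+p)},\qquad\sigma=c_1h^\beta,
$$

with $c_1$ small. Then $nh^p\to0$ and $n^2h^p\sigma^{2K}=c_1^{2K}$.

Choose a unit vector $\alpha^1$ at distance $2\epsilon_n$ from $\alpha^0$, and put $w^1(x)=\mu^0(x)\mathbf 1+g^0(\alpha^{1\top}x)$. In case (a), $\epsilon_n/\sigma^K\to0$. In case (b), this ratio is as small as we wish once $c$ is small relative to $c_1$.

We construct two priors on the main effect, paired with $\alpha^0$ and $\alpha^1$, whose mixtures are close.

### B.1. Two priors

Take a smooth $\psi\ge0$, compactly supported in $(-1,1)^p$, such that the functions $\psi_s(x)=\psi(x/h-s)$, $s\in\mathbb Z^p$, sum to one. At most $2^p$ of them are nonzero at any point. Hence $\Psi_j=\sum_s\psi_s^j$ is bounded away from zero for $1\le j\le K$.

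Attach independent vectors $\omega_s=(\omega_{s0},\dots,\omega_{sK})\in[-1,1]^{K+1}$ to the sites $s$. Under the first prior they are uniform. Under the second, their density relative to the uniform law is

$$
1+\frac1{2K}\sum_{j=1}^K\sigma^{K-j}P_{j-1}(\omega_{s0})\,\omega_{sj}, \tag{B.1}
$$

where $P_j$ is the Legendre polynomial, so that $|P_j|\le1$. Write $\mathbb E_0$ and $\mathbb E_1$ for the two expectations.

Under both priors the main effect is $\mu^0+\delta$, where

$$
\delta(x)=\sigma\sum_s\psi_s(x)\Big\{\omega_{s0}+\sum_{j=1}^KA_j(x)\,\omega_{sj}\Big\}. \tag{B.2}
$$

The deterministic function $A=(A_1,\dots,A_K)$, with $\|A\|\le1$, is chosen below.

The $j$th summand in (B.1) is orthogonal to all polynomials in $\omega_s$ of total degree less than $j$. Changing one site at a time and applying Taylor's theorem therefore gives

$$
|\mathbb E_1f(\sigma\omega)-\mathbb E_0f(\sigma\omega)|\le Cd\,\sigma^K\max_{1\le|\iota|\le K}\|\partial^\iota f\|_\infty \tag{B.3}
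$$

for every smooth $f$ depending on at most $d$ sites.

### B.2. Matching the law of one patient

Temporarily regard $\sigma$, $A$, $w$, $v$ and the $2^p$ local values of the $\psi_s$ as free variables. Define

$$
\mathcal G=\sigma^{-K}\big\{\mathbb E_1F(w+\sigma^Kv+\delta\mathbf 1)-\mathbb E_0F(w+\delta\mathbf 1)\big\}\in\mathbb R^K.
$$

The expression in braces is smooth in all variables and is $O(\sigma^K)$ by (B.3). So $\mathcal G$ extends smoothly to $\sigma=0$.

To find its value there, again change one site at a time. Among monomials of total degree $j$, only $\omega_{s0}^{j-1}\omega_{sj}$ is not orthogonal to the $j$th summand in (B.1). Higher Taylor terms, and the effects of the other sites, contribute a further factor $O(\sigma)$. Consequently,

$$
\mathcal G_t\big|_{\sigma=0}=F'(w_t)v_t+\sum_{j=1}^K\lambda_j\Psi_jF^{(j)}(w_t)A_j,
\qquad
\lambda_j=\frac{\mathbb E_0\{\omega_{s0}^{j-1}P_{j-1}(\omega_{s0})\}}{6K(j-1)!}>0. \tag{B.4}
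$$

Moreover, $\mathcal G=0$ whenever $A=0$ and $v=0$, because $\omega_{s0}$ has the same law under both priors.

Fix $\eta>0$. By (B.4), the Jacobian in $A$ at $\sigma=0$ is uniformly invertible over the compact set of values $w=w^0(x)$ with $|W(x)|\ge\eta$. The implicit function theorem gives a unique small solution of $\mathcal G=0$ for all sufficiently small $\sigma$ and $v$. This solution is smooth with bounded derivatives, satisfies $\|A\|\le1$, and vanishes when $v=0$.

Choose a smooth $\chi:\mathcal X\to[0,1]$ that equals one where $|W|\ge2\eta$ and zero where $|W|\le3\eta/2$. Define $A(x)$ by evaluating the solution at $w=w^0(x)$, at the local values $\psi_s(x)$, and at

$$
v=\sigma^{-K}\chi(x)\{w^1(x)-w^0(x)\}.
$$

Set $A(x)=0$ where $|W(x)|<\eta$. Uniqueness makes the local definitions agree.

The function $v$ and its derivatives are $O(\epsilon_n/\sigma^K)$. Thus the derivatives of $A$ of order $j$ are $O(h^{-j})$, and those of $\delta$ are $O(\sigma h^{-j})$. It follows that $\|\delta\|_{C^\beta}\le C_\eta c_1$. For small $c_1$, both priors are supported on admissible parameters. By construction,

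$$
\big\|\mathbb E_1F\{w^1(x)+\delta(x)\mathbf 1\}-\mathbb E_0F\{w^0(x)+\delta(x)\mathbf 1\}\big\|\le C\epsilon_n1\{|W(x)|<2\eta\}. \tag{B.5}
$$

The constant in (B.5), and those below, do not depend on $\eta$, since $\|A\|\le1$.

### B.3. Comparing the samples

Condition on all covariates and treatments, whose law is the same under both mixtures. Join two patients if their covariates are within $2h$ in the maximum norm. Different connected components involve disjoint sets of sites, so their outcomes are independent under each mixture. The squared Hellinger distance is at most the sum of the squared distances for the components.

All success probabilities are bounded away from zero and one. By (B.5), the components of size one contribute at most $Cn\epsilon_n^2P\{|W(X)|<2\eta\}$ in expectation.

Consider a component of size $d\ge2$. It involves at most $2^pd$ sites. The conditional probability of any outcome pattern is a product of $d$ smooth factors, and its derivatives through order $K$ in $\sigma\omega$ are $O(d^K)$. By (B.3), changing the prior changes this probability by $O(d^{K+1}\sigma^K)$. Changing the index changes it by $O(d\epsilon_n)=O(d\sigma^K)$. There are $2^d$ patterns, each of probability at least $c^d$. The squared Hellinger distance for the component is therefore at most $C^d\sigma^{2K}$.

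Counting spanning trees shows that the expected number of components of size $d$ is at most

$$
\binom nd d^{d-2}(Ch^p)^{d-1}\le n(C'nh^p)^{d-1}.
$$

Since $nh^p\to0$, summing over $d\ge2$ bounds the squared Hellinger distance between the two sample mixtures by

$$
Cn\epsilon_n^2P\{|W(X)|<2\eta\}+Cn^2h^p\sigma^{2K}. \tag{B.6}
$$

In case (a), Assumption 3 lets us choose $\eta$ so that the first term is at most $1/8$. In case (b), it is zero once $2\eta<\min|W|$. Next choose $c_1$ small enough for Section B.2 and so that the second term, $Cc_1^{2K}$, is at most $1/8$. In case (b), finally choose $c$ small.

The total variation distance between the mixtures is then at most $1/2$. Their indices are $2\epsilon_n$ apart, so every estimator has error at least $\epsilon_n$ with probability at least $1/4$ under one of them. The same bound holds for the supremum over $\mathcal P$. □

## References

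Bonhomme, S., 2012. Functional differencing. Econometrica 80, 1337–1385.

Bonhomme, S., Jochmans, K., Weidner, M., 2024. A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.

Davezies, L., D'Haultfœuille, X., Mugnier, M., 2023. Fixed-effects binary choice models with three or more periods. Quant. Econ. 14, 1105–1132.

Gail, M.H., Wieand, S., Piantadosi, S., 1984. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. Biometrika 71, 431–444.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

Liang, M., Yu, M., 2020. Relative contrast estimation and inference for treatment recommendation. arXiv:2010.13904.

Liang, M., Yu, M., 2022. A semiparametric approach to model effect modification. J. Amer. Statist. Assoc. 117, 752–764.

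Liu, M., Zhang, Y., Zhou, D., 2021. Double/debiased machine learning for logistic partially linear model. Econom. J. 24, 559–588.

Mackey, L., Syrgkanis, V., Zadik, I., 2018. Orthogonal machine learning: power and limitations. In: Proceedings of the 35th International Conference on Machine Learning.

Park, H., Petkova, E., Tarpey, T., Ogden, R.T., 2020. A single-index model with multiple-links. J. Statist. Plann. Inference 205, 115–128.

Park, H., Petkova, E., Tarpey, T., Ogden, R.T., 2021. A constrained single-index regression for estimating interactions between a treatment and covariates. Biometrics 77, 506–518.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335–421.

Robins, J.M., Ritov, Y., 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Stat. Med. 16, 285–319.

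Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. Electron. J. Stat. 3, 1305–1321.

Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589–3618.

Stone, C.J., 1982. Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040–1053.

Tchetgen Tchetgen, E.J., Robins, J.M., Rotnitzky, A., 2010. On doubly robust estimation in a semiparametric odds ratio model. Biometrika 97, 171–180.

Tian, L., Alizadeh, A., Gentles, A., Tibshirani, R., 2014. A simple method for estimating interactions between a treatment and a large number of covariates. J. Amer. Statist. Assoc. 109, 1517–1532.

Vansteelandt, S., Dukes, O., 2022. Assumption-lean inference for generalised linear model parameters. J. R. Stat. Soc. Ser. B 84, 657–685.

Wang, L., Brown, L.D., Cai, T.T., Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.

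Waterman, R.P., Lindsay, B.G., 1996. Projected score methods for approximating conditional scores. Biometrika 83, 1–13.
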